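\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsthm,amsmath,amssymb,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{prob}{Problem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\allowdisplaybreaks

\begin{document}
\title{\Large\bf Affine Output Constraints in Stochastic Linear-quadratic Control:\\ Minimal Time and Undecidability of\\ Approximate Output Controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{5.6in}
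\noindent{\bf Abstract.} The dual of a stochastic linear-quadratic problem with finitely many affine constraints is governed by a Gram matrix. For systems with constant coefficients, we ask when this matrix is invertible for every linearly independent family of constraints on a given terminal output. This is equivalent to approximate controllability of the output. We give a necessary and sufficient condition in terms of a deterministic differential linear matrix inequality, and we prove that no finite test can replace it. The property has a minimal time, and the lifespan of any solution of any polynomial ordinary differential equation is the minimal time of a system with one control, one Brownian motion and a scalar output. There is a single such system, with integer coefficients and control in the drift only, for which no algorithm decides which integer outputs are approximately controllable on $[0,1]$. Some of its minimal times are noncomputable. We deduce that two further problems are undecidable: approximate controllability of the whole state when the coefficients switch once, and solvability of linear forward-backward stochastic differential equations with constant rational coefficients.
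\end{minipage}
\end{center}

\section{Introduction}

Stochastic linear-quadratic control problems (SLQ problems) without constraints are solved by Riccati equations \cite{YZ,SLY}. Constraints add a question that must be answered first, namely whether the control can move the constrained quantities at all. It arises for quadratic constraints \cite{LZ}, for almost sure terminal constraints \cite{BV} and for constraints on the terminal mean \cite{ZZ}. Gou, Huang, Long and Kang \cite{GHLK} treat finitely many affine constraints with random weights, and propose to approximate quadratic and risk constraints by growing families of them. Their multiplier is unique when a certain Gram matrix is invertible, and they look for conditions that give this invertibility without controllability of the system. When the family grows, one needs invertibility for all families at once. If the constraints bear on an output $HX(T)$, this means that the attainable outputs are dense in the space of square integrable random vectors.

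The known results all suggest that a rank test should decide this property. For ordinary differential equations, output controllability is the rank condition of Kreindler and Sarachik \cite{KS}. For the whole state of a stochastic system with constant coefficients, approximate controllability was characterized algebraically by Buckdahn, Quincampoix and Tessitore \cite{BQT} and by Goreac \cite{Go}. L\"u and Wang \cite{LW} recently completed that theory: approximate, null and exact controllability are decided by finite rank tests and do not depend on the horizon. For the exact controllability of an output, Wang and Yu \cite{WY} gave rank conditions. We know of no general criterion for the approximate controllability of an output.

This paper gives such a criterion and shows that there is no rank test. Unless stated otherwise, the coefficients are constant, the Brownian motion is scalar and the controls are unconstrained. There are three main contributions.
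\begin{enumerate}
\item Approximate output controllability is equivalent to a condition on a deterministic system of first and second moments (Theorem \ref{moment}). It holds above a minimal time $T^*\in[0,\infty]$ and fails below it.
\item The lifespan of any solution of any polynomial differential equation is the minimal time of a system with one control and a scalar output (Theorem \ref{universal}).
\item For one fixed system with integer coefficients, the minimal times of the integer outputs include all suprema, not smaller than $1$, of computably enumerable sets of rationals (Theorem \ref{main}). The property is undecidable on a fixed horizon. So are approximate controllability of the whole state when the coefficients switch once, and solvability of linear forward-backward stochastic differential equations (FBSDEs) with constant rational coefficients (Corollary \ref{undec}).
\end{enumerate}
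The undecidability results for controllability that we know of use nonlinear or hybrid dynamics, or restrictions on the controls \cite{BT,FOPSW}. None of these is needed here. The nonlinearity comes from decoupling the adjoint equation, as in the theory of linear FBSDEs \cite{Yo,MY}. Other borrowed ideas are credited where they are used.

Section 2 formulates the problem and gives two motivating examples. Section 3 proves the moment criterion and computes the minimal time for a class of scalar outputs. Section 4 proves universality and undecidability and ends with two examples. Section 5 concludes.

\section{Preliminaries}

\subsection{Problem Formulation}

Let $W$ be a one-dimensional Brownian motion and $(\mathcal F_t)$ its augmented filtration. We write $\mathcal L^2_{\mathcal F}([0,T],\R^m)$ for the square integrable progressively measurable processes, and $\mathcal L^2_{\mathcal F_T}(\Omega,\R^p)$ for the square integrable $\mathcal F_T$-measurable random vectors. The state equation is
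\begin{equation}\label{state}
dX=(AX+Bu)\,dt+(CX+Du)\,dW,\qquad X(0)=\xi\in\R^n,
\end{equation}
where $A,C\in\R^{n\times n}$, $B,D\in\R^{n\times m}$ and $u\in\mathcal U=\mathcal L^2_{\mathcal F}([0,T],\R^m)$. An \emph{output} is a matrix $H\in\R^{p\times n}$ of rank $p$. If $p=1$, we write $H=h^\top$ and call $h$ the output.

Let $J$ be a uniformly convex quadratic cost. Thus $J(u)$ is the sum of $\la\mathcal Mu,u\ra_{\mathcal U}$ and a continuous affine function of $u$, where $\mathcal M$ is bounded, self-adjoint and coercive.

\begin{prob}\label{P}
Given $\eta_1,\dots,\eta_l\in\mathcal L^2_{\mathcal F_T}(\Omega,\R^p)$ and $a\in\R^l$, minimize $J$ over $\mathcal U$ subject to
\[
\E\la HX(T),\eta_i\ra\le a_i\quad(i\le l'),\qquad \E\la HX(T),\eta_i\ra= a_i\quad(l'<i\le l).
\]
\end{prob}

This is the problem of \cite{GHLK} with terminal weights $H^\top\eta_i$. For $\eta\in\mathcal L^2_{\mathcal F_T}(\Omega,\R^p)$, let $(Y,Z)$ be the unique square integrable adapted solution of the backward equation
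\begin{equation}\label{adj}
dY=-(A^\top Y+C^\top Z)\,dt+Z\,dW
\end{equation}
with $Y(T)=H^\top\eta$, and put $\rho(\eta)=B^\top Y+D^\top Z$. It\^o's formula gives
\begin{equation}\label{dual}
\E\la HX(T),\eta\ra=\la\xi,Y(0)\ra+\la u,\rho(\eta)\ra_{\mathcal U}.
\end{equation}
Minimize the Lagrangian $J(u)+2\sum_i\lambda_i(\E\la HX(T),\eta_i\ra-a_i)$ over $u$. By \eqref{dual}, the resulting dual function has quadratic part $-\la\Gamma\lambda,\lambda\ra$, where
\[
\Gamma=\big(\la\mathcal M^{-1}\rho(\eta_i),\rho(\eta_j)\ra_{\mathcal U}\big)_{i,j\le l}.
\]
Theorem 3.1 of \cite{GHLK} expresses the dual function through a Riccati equation, and the \emph{invertibility assumption} of that paper is $\Gamma>0$.

\begin{prop}\label{equiv}
For each $T>0$ the following are equivalent.
\begin{enumerate}[(I)]
\item $\Gamma>0$ for every finite linearly independent family $(\eta_i)$.
\item For every such family and all $\xi,a$, some control satisfies $\E\la HX(T),\eta_i\ra=a_i$ for all $i$.
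\item $\rho(\eta)=0$ implies $\eta=0$.
\item For $\xi=0$, the space $\{HX(T):u\in\mathcal U\}$ is dense in $\mathcal L^2_{\mathcal F_T}(\Omega,\R^p)$.
\end{enumerate}
If they hold for $T$, they hold for every $T'>T$.
\end{prop}

\begin{proof}
For a given family, both (I) and (II) say that the $\rho(\eta_i)$ are linearly independent. So both are equivalent to (III). By \eqref{dual}, $\ker\rho$ is the orthogonal complement of the space in (IV).

Let $T'=t_0+T$ and $W'=W(t_0+\cdot)-W(t_0)$. Let $u$ be a control for the system driven by $W'$ and started at $0$, with terminal output $\psi$. Let $\chi$ be bounded and $\mathcal F_{t_0}$-measurable. The control equal to $0$ before $t_0$ and to $\chi u(\cdot-t_0)$ afterwards has terminal output $\chi\psi$. If (IV) holds for $T$, these products span a dense subspace of $\mathcal L^2_{\mathcal F_{T'}}(\Omega,\R^p)$.
\end{proof}

\begin{defn}
The output $H$ is \emph{approximately controllable on $[0,T]$} if (I)--(IV) hold. The infimum $T^*\in[0,\infty]$ of such $T$ is its \emph{minimal time}.
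\end{defn}

\begin{remark}
The property does not depend on the cost. By (II), it gives the Slater condition for every linearly independent family. The equivalence of (I)--(IV) also holds, with the same proof, for bounded time-dependent coefficients.
\end{remark}

\subsection{Motivating Examples}

In the first example the classical test is valid.

\begin{example}
Let $C=0$ and $D=0$. Then $\rho(\eta)(t)=B^\top e^{A^\top(T-t)}H^\top\E[\eta|\mathcal F_t]$. If this process vanishes, so does its drift. Repeating the argument and putting $t=T$ gives $\eta^\top HA^jB=0$ for all $j$. Hence $T^*=0$ if $[HB,HAB,\dots,HA^{n-1}B]$ has rank $p$. Otherwise a nonzero constant $\eta$ lies in $\ker\rho$, and $T^*=\infty$.
\end{example}

In the second example the horizon matters.

\begin{example}\label{tan}
Consider the output $X_1(T)$ of the system
\[
dX_1=X_2\,dt+u\,dW,\qquad dX_2=-u\,dt+X_2\,dW.
\]
For $T<\pi/2$, put $\kappa_t=\tan(T-t)$ and let $dM=\kappa_tM\,dW$, $M(0)=1$. By It\^o's formula, $M(X_1+\kappa_tX_2)$ has no drift. Thus $\E[M(T)X_1(T)]$ does not depend on the control, and $\Gamma=0$ for the single weight $\eta_1=M(T)$. This weight ceases to exist at $T=\pi/2$. Theorem \ref{scalar} shows that no other takes its place, so that $T^*=\pi/2$.
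\end{example}

\section{The Moment Criterion and the Minimal Time}

Let $\Pi$ be the orthogonal projection onto $\ker H$. Call a square integrable adapted solution of \eqref{adj} \emph{invisible} if $B^\top Y+D^\top Z=0$ and $\Pi Y(T)=0$. By Proposition \ref{equiv} and uniqueness for \eqref{adj}, the output is approximately controllable if and only if zero is the only invisible solution.

The first two moments of an invisible solution satisfy the following deterministic \emph{moment system} on $[0,T]$:
\begin{equation}\label{mom}
\begin{cases}
\bar y'=-A^\top\bar y-C^\top\bar z,\\
P'=-A^\top P-PA-C^\top S-S^\top C+R,\\
B^\top PB+B^\top S^\top D+D^\top SB+D^\top RD=0,\\
\Pi P(T)=0,
\end{cases}
\qquad
\begin{bmatrix}1&\bar y^\top&\bar z^\top\\ \bar y&P&S^\top\\ \bar z&S&R\end{bmatrix}\ge0 .
\end{equation}
Here $\bar y$ and $P$ are absolutely continuous, $\bar z$ is square integrable, $S$ and $R$ are integrable, and the relations hold almost everywhere. Semidefinite descriptions of SLQ problems are classical \cite{YZZ}. The difficulty here is that an invisible solution may have mean zero, while a solution of \eqref{mom} need not come from a process.

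\begin{thm}\label{moment}
The output $H$ is approximately controllable on $[0,T]$ if and only if every solution of \eqref{mom} has $(\bar y,\bar z)=0$.
\end{thm}

\begin{proof}
Suppose that $(Y,Z)$ is invisible and nonzero. Let $r$ be the smallest integer such that the projection of $(Y(t),Z(t))$ on the $r$th Wiener chaos is nonzero for a set of $t$ of positive measure. Some element $\chi$ of an orthonormal basis of that chaos makes
\[
\bar y(t)=\E[\chi Y(t)],\qquad \bar z(t)=\E[\chi Z(t)]
\]
not both zero almost everywhere. Write $\chi=\E\chi+\int_0^T\psi\,dW$. Then $\psi=0$ if $r=0$, and $\psi(t)$ lies in the $(r-1)$th chaos otherwise. By the choice of $r$,
\[
\E\Big[\chi\int_0^tZ\,dW\Big]=\int_0^t\E[\psi Z]\,ds=0 .
\]
So the first equation of \eqref{mom} holds. Put $P=\E[YY^\top]$, $S=\E[ZY^\top]$ and $R=\E[ZZ^\top]$. It\^o's formula and invisibility give the other three equations. The block matrix is the Gram matrix of $(\chi,Y,Z)$, so it is positive semidefinite.

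Conversely, take a solution of \eqref{mom} with $(\bar y,\bar z)\ne0$. Regard \eqref{adj} as a forward equation with initial state $y_0\in\R^n$ and control $Z$. For $j\ge0$ put
\begin{align*}
g_j(t,y,z)&=|z|^2+j|B^\top y+D^\top z|^2-2\la\bar y(t),y\ra-2\la\bar z(t),z\ra,\\
J_j(y_0,Z)&=|y_0|^2+\E\int_0^Tg_j(t,Y,Z)\,dt+j\,\E|\Pi Y(T)|^2 .
\end{align*}
The quadratic part of $g_j$ is at least $|z|^2$, so this is a standard SLQ problem with deterministic data; see \cite[Chapter 6]{YZ} and \cite{SLY}. Its value function $v(t,y)$, without the term $|y_0|^2$, is a quadratic polynomial in $y$ with absolutely continuous coefficients. It satisfies $v(T,y)=j|\Pi y|^2$ and, for almost every $t$ and all $y,z$,
\begin{equation}\label{hjb}
\partial_tv-\la\nabla v,A^\top y+C^\top z\ra+\tfrac12\la\nabla^2v\,z,z\ra+g_j\ge0 .
\end{equation}

For $\theta>0$, let $\widetilde\E_t$ denote the expectation of polynomials of degree at most two in $(y,z)$ under a law with first moments $\theta\bar y(t),\theta\bar z(t)$ and second moments $\theta^2P(t),\theta^2S(t),\theta^2R(t)$. Such a law exists by the matrix inequality in \eqref{mom}. The two differential equations in \eqref{mom} and inequality \eqref{hjb} give $\frac d{dt}\widetilde\E_tv\ge-\widetilde\E_tg_j$. By the other two equations, the terms that contain $j$ have zero expectation. Hence
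\[
\min J_j\le\widetilde\E_0\big[|y|^2+v(0,y)\big]\le\theta^2\Big(\operatorname{tr}P(0)+\int_0^T\operatorname{tr}R\,dt\Big)-2\theta\int_0^T(|\bar y|^2+|\bar z|^2)\,dt .
\]
For small $\theta$, the right side is a number $-\delta<0$ that does not depend on $j$.

The functional $J_0$ is the squared norm of $(y_0,Z)$ plus a bounded linear functional. So the minimizers of $J_j$ are bounded, and along them
\[
\E\int_0^T|B^\top Y+D^\top Z|^2dt+\E|\Pi Y(T)|^2=O(1/j).
\]
By weak lower semicontinuity, a weak limit point is invisible and has $J_0\le-\delta$. In particular it is nonzero.
\end{proof}

We now compute the minimal time in a case that will suffice for Section 4. Let $m=p=1$ and $\la D,h\ra\ne0$. Let $y$ be the maximal solution, in the open set $\{\la D,y\ra\ne0\}$, of
\begin{equation}\label{flow}
y'(s)=A^\top y(s)+\kappa(s)C^\top y(s),\qquad \kappa(s)=-\frac{\la B,y(s)\ra}{\la D,y(s)\ra},\qquad y(0)=h .
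\end{equation}
Denote its interval of existence by $[0,s_1)$, and put $K(s)=\int_0^s\kappa^2$. For $T-t<s_1$ write $y_t=y(T-t)$ and $\kappa_t=\kappa(T-t)$.

Given $\eta$, let $M(t)=\E[\eta|\mathcal F_t]$ and $dM=N\,dW$. Put $U=Y-y_tM$ and $V=Z-y_tN$. For $T-t<s_1$, equations \eqref{adj} and \eqref{flow} give
\begin{equation}\label{UV}
\begin{cases}
dU=-\big[A^\top U+C^\top V+C^\top y_t\,(N-\kappa_tM)\big]dt+V\,dW,\qquad U(T)=0,\\
\rho(\eta)=\la B,U\ra+\la D,V\ra+\la D,y_t\ra(N-\kappa_tM).
\end{cases}
\end{equation}
Suppose that $\rho(\eta)=0$, and fix $t_0\in[0,T]$ with $T-t_0<s_1$. The second line expresses $N-\kappa_tM$ linearly in $(U,V)$. The first line then becomes a homogeneous linear backward equation with bounded coefficients on $[t_0,T]$. So $U=0$, $V=0$ and $N=\kappa_tM$ on that interval, and
\begin{equation}\label{expo}
\eta=M(t_0)\exp\Big(\int_{t_0}^T\kappa_t\,dW-\tfrac12K(T-t_0)\Big).
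\end{equation}
This leads to the following theorem.

\begin{thm}\label{scalar}
Let $m=p=1$ and $\la D,h\ra\neq0$.
\begin{enumerate}[(I)]
\item If $T<s_1$, then $\ker\rho$ is the line spanned by $\eta_T=\exp\big(\int_0^T\kappa_t\,dW-\frac12K(T)\big)$.
\item If $s_1<\infty$ and $K(s_1)=\infty$, then $h$ is approximately controllable on $[0,T]$ for every $T\ge s_1$.
\item If $AD=CD=0$, then $h$ is approximately controllable on $[0,T]$ if and only if $T\ge s_1$.
\end{enumerate}
\end{thm}

\begin{proof}
(I) Formula \eqref{expo} with $t_0=0$ gives one inclusion. If $\eta=\eta_T$, then $N=\kappa_tM$, so \eqref{UV} gives $U=0$, $V=0$ and $\rho(\eta)=0$.

(II) Let $\rho(\eta)=0$. The exponential in \eqref{expo} is positive and independent of $\mathcal F_{t_0}$. It has mean $1$ and second moment $e^{K(T-t_0)}$. Therefore
\[
(\E|\eta|)^2=(\E|M(t_0)|)^2\le\E[M(t_0)^2]=e^{-K(T-t_0)}\,\E[\eta^2].
\]
Letting $t_0\downarrow T-s_1$ gives $\eta=0$.

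(III) Here $\la D,y\ra$ is constant. If $s_1<\infty$, then $y$ must be unbounded on $[0,s_1)$. Gronwall's inequality gives $\int_0^{s_1}|\kappa|=\infty$, and so $K(s_1)=\infty$. Now apply (I) and (II).
\end{proof}

\begin{remark}
In Example \ref{tan} we have $AD=CD=0$, $y(s)=(1,\tan s)^\top$ and $K(s)=\tan s-s$. So the output is approximately controllable exactly for $T\ge\pi/2$. The example also shows that Theorem \ref{moment} needs the first moments. For $T=\pi/2$, the functions $P=e^{-K(T-t)}y_ty_t^\top$, $S=\kappa_tP$ and $R=\kappa_t^2P$, with $\bar y=\bar z=0$, form a nonzero solution of \eqref{mom}. No invisible process has these moments.
\end{remark}

\section{Universality and Undecidability}

Equation \eqref{flow} is nonlinear only through the scalar $\kappa$. We show that it can nevertheless reproduce any polynomial dynamics. The first step recovers a whole polynomial system from the derivatives of one scalar function. It is a polynomial-ring analogue of primitive element theorems for differential fields \cite{Po}. The dimension count is the one used for generic observability \cite{GK}. The additional point is properness, which makes the inverse map polynomial.

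We use the following standard fact. \emph{If a polynomial map $\Phi:\CC^a\to\CC^b$ is proper in the Euclidean topology, is injective, and has injective differential everywhere, then every polynomial on $\CC^a$ is a polynomial in the components of $\Phi$.} Indeed, $\Phi$ is then a proper morphism \cite[Expos\'e XII, Proposition 3.2]{SGA}. Being affine, it is finite, and so it is an isomorphism onto its closed image \cite[Theorem 14.9]{Ha}.

\begin{lem}\label{primitive}
Let $\mathbb K$ be a subfield of $\R$ and $F\in\mathbb K[x_1,\dots,x_k]^k$. Put $L=\partial_s+\sum_iF_i\partial_{x_i}$ and $r=2k+1$. There is $f\in\Z[s,x]$ such that
\[
\mathbb K[s,x]=\mathbb K[s,f,Lf,\dots,L^rf].
\]
\end{lem}

\begin{proof}
Let $d\ge1$ bound the degree of $F$, and put $e=rd+1$. Let $\mathcal V$ be the complex vector space of polynomials
\[
f=\sum_{i=1}^k\big(b_i(s)x_i+c_i(s)x_i^e\big),\qquad \deg b_i\le r,\quad \deg c_i\le r .
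\]
Put $j_f=(f,Lf,\dots,L^rf)$. For $x\in\CC^k$, let $x(\varepsilon)$ be the power series solution of $x'=F(x)$ with $x(0)=x$. Then $j_f(s,x)$ lists the derivatives of order at most $r$ of $f(s+\varepsilon,x(\varepsilon))$ at $\varepsilon=0$.

If $g$ is a power series with $g(0)\ne0$, then $b(s+\varepsilon)g(\varepsilon)$ takes every value modulo $\varepsilon^{r+1}$ as $b$ ranges over the polynomials of degree at most $r$. Taking $f=b(s)x_i$ for a suitable $i$, we see that each of the following linear maps from $\mathcal V$ to $\CC^{r+1}$ is onto:
\[
f\mapsto j_f(s,x)\ \ (x\ne0),\qquad f\mapsto j_f(s,x)-j_f(s,\tilde x)\ \ (x\ne\tilde x),\qquad f\mapsto\partial_xj_f(s,x)v\ \ (v\ne0).
\]
Their kernels have codimension $r+1$ and depend algebraically on at most $2k+1=r$ parameters. So the union of all these kernels lies in a proper algebraic subset $\mathcal B$ of $\mathcal V$. Choose $f\in\mathcal V\setminus\mathcal B$ with integer coefficients. Then $\Phi(s,x)=(s,j_f(s,x))$ is injective and has injective differential.

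Suppose that $\Phi$ is not proper. Then there are points $(s^\nu,x^\nu)$ with $|x^\nu|\to\infty$ on which $\Phi$ is bounded. In particular $s^\nu$ is bounded. We may assume that the same coordinate $x_i^\nu$ has the largest modulus for all $\nu$. The polynomial $L^jx_i$ has degree at most $1+jd$. So the coefficient of $\varepsilon^j$ in $x_i^\nu(\varepsilon)/x_i^\nu$ is $O(|x^\nu|^{jd})$, and the coefficient of $\varepsilon^j$ in $x_i^\nu(\varepsilon)^{-e}$ is $O(|x^\nu|^{jd-e})$. The latter tends to zero for $j\le r$. Define polynomials $c^\nu$ of degree at most $r$ by
\[
c^\nu(s^\nu+\varepsilon)\equiv f(s^\nu+\varepsilon,x^\nu(\varepsilon))\,x_i^\nu(\varepsilon)^{-e}\pmod{\varepsilon^{r+1}} .
\]
Since $\Phi(s^\nu,x^\nu)$ is bounded, $c^\nu\to0$. The polynomial $f^\nu=f-c^\nu(s)x_i^e$ satisfies $j_{f^\nu}(s^\nu,x^\nu)=0$, so $f^\nu\in\mathcal B$. As $\mathcal B$ is closed, $f\in\mathcal B$, a contradiction.

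Thus $\Phi$ is proper, and the assertion holds over $\CC$. Writing a given element of $\mathbb K[s,x]$ as a polynomial of given degree in $(s,j_f)$ is a linear system over $\mathbb K$. If it is solvable over $\CC$, it is solvable over $\mathbb K$.
\end{proof}

For $x^0\in\R^k$, let $[0,\ell(x^0))$ be the maximal forward interval of existence of the solution of $x'=F(x)$, $x(0)=x^0$. We call $\ell(x^0)\in(0,\infty]$ its \emph{lifespan}. The next proof lifts a chain of integrators to a space of monomials, as in bilinear realization theory \cite{Kr}.

\begin{thm}\label{universal}
Let $\mathbb K$ be a subfield of $\R$ and $F\in\mathbb K[x_1,\dots,x_k]^k$. There are a system \eqref{state} with $m=1$ and a polynomial map $h:\R^k\to\R^n$, both with coefficients in $\mathbb K$, such that for all $x^0\in\R^k$ and $T>0$,
\[
h(x^0)\text{ is approximately controllable on }[0,T]\iff T\ge\ell(x^0).
\]
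One may require either that $AD=CD=0$ and $\la D,h\ra\equiv1$, or that $D=0$.
\end{thm}

\begin{proof}
Take $f$ and $r$ from Lemma \ref{primitive}. There is $\Psi\in\mathbb K[s,w_0,\dots,w_r]$ with $L^{r+1}f=\Psi(s,j_f)$. Let $\mu(s,w)$ be the column vector of all monomials in $(s,w)$ of degree at most $\max(1,\deg\Psi)$. The operators
\[
\mathcal D_0=\partial_s+\sum_{i<r}w_{i+1}\partial_{w_i},\qquad \mathcal D_1=\partial_{w_r}
\]
do not raise degrees. So there are unique integer matrices $A,C$ and vectors $B,D$ over $\mathbb K$ with
\begin{equation}\label{lift}
\mathcal D_0\mu=A^\top\mu,\qquad \mathcal D_1\mu=C^\top\mu,\qquad \la B,\mu\ra=-\Psi,\qquad \la D,\mu\ra=1 .
\end{equation}
Since $\mathcal D_01=\mathcal D_11=0$, we have $AD=CD=0$. Put $h(x^0)=\mu(0,j_f(0,x^0))$.

Let $x(s)$ be the solution starting from $x^0$, and put $w(s)=j_f(s,x(s))$ and $y(s)=\mu(s,w(s))$. Then $w_i'=w_{i+1}$ for $i<r$, and
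\[
w_r'=\Psi(s,w)=-\la B,y\ra/\la D,y\ra .
\]
By the chain rule, $y$ solves \eqref{flow} on $[0,\ell(x^0))$. If $\ell(x^0)<\infty$, then $x$ is unbounded on this interval. By Lemma \ref{primitive}, $x(s)$ is a fixed polynomial function of $y(s)$, so $y$ is unbounded too. Hence $s_1=\ell(x^0)$, and Theorem \ref{scalar}(III) gives the equivalence.

To obtain $D=0$, make $u$ an additional state, with $du=\tilde u\,dt$ and new control $\tilde u$, and extend $h$ by a zero. The processes $\int_0^\cdot\tilde u\,dt$ with $\tilde u\in\mathcal U$ are dense in $\mathcal U$. So the closure of the space in Proposition \ref{equiv}(IV) does not change.
\end{proof}

It remains to produce lifespans that cannot be computed. Fix a standard effective enumeration $(\mathcal Q_a)_{a\in\mathbb N}$ of the computably enumerable sets of rationals, and put
\[
\omega_a=\sup\,(\mathcal Q_a\cup\{1\})\in[1,\infty].
\]
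Noncomputable lifespans are known for computable analytic equations \cite{GZB}, and finiteness of the lifespan is undecidable for polynomial equations \cite{GBC}. We need integer data and the exact value of the lifespan, so we give a direct construction. It detects integer points by sines along a dense curve, an idea of Richardson \cite{Ri}; see also \cite{La}. We use the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Ma}: \emph{every computably enumerable subset of $\Z^j$ is a coordinate projection of the set of integer zeros of a polynomial with integer coefficients.}

\begin{lem}\label{life}
There are $k$, $F\in\Z[x_1,\dots,x_k]^k$ and $\bar x\in\Z^{k-1}$ such that $\ell(a,\bar x)=\omega_a$ for every $a\in\mathbb N$.
\end{lem}

\begin{proof}
\emph{Step 1: a test for $\varphi<\omega_a$.} Choose $\Theta\in\Z[a,z_1,\dots,z_q]$ such that, for $a\in\mathbb N$ and $z_1,z_2\in\Z$, the equation $\Theta=0$ is solvable in integers $z_3,\dots,z_q$ exactly when $z_2\ge1$ and $z_1/z_2\in\mathcal Q_a\cup\{1\}$. For $\varphi\in\R$ and $z\in\R^{q+1}$ put
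\[
\Delta(a,\varphi,z)=\Theta^2+(z_1-\varphi z_2-1-z_{q+1}^2)^2 .
\]
If $\varphi\ge\omega_a$, then $\Delta\ge1$ on $\Z^q\times\R$, because $\Theta=0$ forces $z_1-\varphi z_2\le0$. If $\varphi<\omega_a$, then $\Delta$ has a zero in $\Z^q\times\R$. To see this, take a fraction $z_1/z_2>\varphi$ in $\mathcal Q_a\cup\{1\}$, and multiply its numerator and denominator by a large integer so that $z_1-\varphi z_2\ge1$.

For a large integer $c$, the polynomial $\Lambda=c(1+a^2+\varphi^2+|z|^2)^c$ bounds $|\nabla_z\Delta|^2$ on the cube of side $1$ centred at $z$. For $\theta\in[0,\pi/2]$ define
\[
G(a,\varphi,z,\theta)=2\Delta^2+6\Lambda\sum_{i=1}^q\big(\sin^2(2\theta z_i)+z_i^2\cos^2\theta\big)\ge0 .
\]
Since $\pi-2\theta\le\pi\cos\theta$, we have
\[
\operatorname{dist}(z_i,\Z)^2\le\tfrac14\sin^2(\pi z_i)\le\tfrac14\big(|\sin(2\theta z_i)|+\pi|z_i|\cos\theta\big)^2\le3\big(\sin^2(2\theta z_i)+z_i^2\cos^2\theta\big).
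\]
If $\hat z$ is a point of $\Z^q\times\R$ nearest to $z$, it follows that
\[
\Delta(a,\varphi,\hat z)^2\le2\Delta(a,\varphi,z)^2+2\Lambda|z-\hat z|^2\le G .
\]
We have proved:
\begin{enumerate}[(i)]
\item if $\varphi\ge\omega_a$, then $G\ge1$ for all $z$ and all $\theta\in[0,\pi/2]$;
\item if $\varphi<\omega_a$, then $G(a,\varphi,z^*,\pi/2)=0$ for some $z^*$.
\end{enumerate}

\emph{Step 2: a dense curve.} Put $z_i(\tau)=\tau\sin(\tau^{2i-1})$ for $1\le i\le q+1$. Fix $z^*\in\R^{q+1}$ and $\delta>0$. We claim that, for all large $\tau_0$, there are intervals
\[
[\tau_0,2\tau_0]=I_0\supset I_1\supset\dots\supset I_{q+1}
\]
with $|I_i|\ge c_i\tau_0^{1-2i}$ and, for $i\ge1$, $|z_i(\tau)-z_i^*|\le\delta$ on $I_i$. The constants $c_i>0$ do not depend on $\tau_0$.

Suppose that $I_{i-1}$ has been found. On it the phase $\tau^{2i-1}$ increases by at least $c_{i-1}\tau_0>2\pi$. So $z_i$ takes every value in $[-\tau_0,\tau_0]$ there, including $z_i^*$. Since $z_i'=O(\tau_0^{2i-1})$ on $I_0$, the interval $I_i$ exists.

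\emph{Step 3: a clock that converges to $\omega_a$.} Let $\theta'=\cos\theta$ and $\theta(0)=0$, so that $\theta(\tau)\uparrow\pi/2$. Define $\sigma$ by $\sigma(0)=0$ and
\[
\sigma'=\beta:=\exp\Big(\tau\big[1-2G(a,\varphi,z(\tau),\theta(\tau))\big]\Big),\qquad \varphi=\sigma+e^{-\tau}.
\]
As $0<\beta\le e^\tau$, the solution exists for all $\tau\ge0$ and increases to a limit $\sigma_\infty\le\infty$. By (i), $\varphi'=\beta-e^{-\tau}\le0$ whenever $\varphi\ge\omega_a$. Since $\varphi(0)=1\le\omega_a$, we get $\varphi\le\omega_a$ for all $\tau$. Hence $\sigma_\infty\le\omega_a$.

Suppose that $\sigma_\infty<\omega_a$, and take $z^*$ from (ii) with $\varphi=\sigma_\infty$. We have $\varphi(\tau)\to\sigma_\infty$ and $\theta(\tau)\to\pi/2$. By continuity, $G\le1/4$ on the interval $I_{q+1}$ of Step 2 when $\delta$ is small and $\tau_0$ is large. Then $\sigma_\infty\ge c_{q+1}\tau_0^{-2q-1}e^{\tau_0/2}$ for all large $\tau_0$. This is impossible, as $\sigma_\infty$ is finite. Therefore $\sigma_\infty=\omega_a$.

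\emph{Step 4: polynomial form.} Let $x(\tau)$ be the vector with entries
\[
a,\ \tau,\ \sigma,\ e^{-\tau},\ \theta,\ \beta,\ 1/\beta,
\]
together with the sines and cosines of $\theta$, of $\tau^{2i-1}$ $(i\le q+1)$ and of $2\theta z_i(\tau)$ $(i\le q)$. The derivative of each entry other than $\beta^{\pm1}$ is an integer polynomial in $x$. The exponent $\tau(1-2G)$ is an integer polynomial in those entries, so the derivatives of $\beta^{\pm1}$ are integer polynomials in $x$ as well. Thus $dx/d\tau=F_0(x)$, where $F_0$ has integer coefficients and is the same for all $a$. All entries of $x(0)$ except $a$ are $0$ or $1$ and do not depend on $a$.

Let $F$ be $F_0$ multiplied by the coordinate that represents $1/\beta$. Then $s\mapsto x(\sigma^{-1}(s))$ solves $dx/ds=F(x)$ on $[0,\omega_a)$. Its entry $\tau$ tends to infinity as $s\uparrow\omega_a$, so this interval is maximal.
\end{proof}

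\begin{thm}\label{main}
There are $n$, matrices $A,C\in\Z^{n\times n}$, a vector $B\in\Z^n$ and a polynomial map $a\mapsto h_a$ with integer coefficients with the following property. For the system
\begin{equation}\label{fixed}
dX=(AX+Bu)\,dt+CX\,dW,
\end{equation}
for every $a\in\mathbb N$ and for every $T>0$, the scalar output $h_a$ is approximately controllable on $[0,T]$ if and only if $T\ge\omega_a$.
\end{thm}

\begin{proof}
Apply Theorem \ref{universal}, with $\mathbb K=\mathbb Q$, to the field of Lemma \ref{life}, and put $h_a=h(a,\bar x)$. Since $f$ and $F$ have integer coefficients, so does $h$. In \eqref{lift}, only $B$ may have entries that are not integers. Multiply $B$ and $D$ by a common denominator, which only rescales the control. Then add the integrator, as at the end of the proof of Theorem \ref{universal}.
\end{proof}

\begin{cor}\label{undec}
\begin{enumerate}[(I)]
\item For the fixed system \eqref{fixed}, no algorithm decides whether a given nonzero $h\in\Z^n$ is approximately controllable on $[0,1]$. This remains true if $h$ is known to be approximately controllable either for all $T\ge1$ or for no $T$.
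\item Every real number $\omega\ge1$ that is the limit of a computable increasing sequence of rationals is the minimal time of an integer output of \eqref{fixed}. In particular, some of these minimal times are not computable.
\item No algorithm decides approximate controllability of the whole state ($H=I_n$) on $[0,2]$ for systems \eqref{state} whose coefficients are integer matrices that are constant on $[0,1)$ and on $[1,2]$.
\item There are fixed rational $A,B,C$ for which no algorithm decides, given an integer vector $h$, whether the FBSDE
\begin{equation}\label{fbsde}
\begin{cases}
dM=-\la B,Y\ra\,dW,& M(0)=1,\\
dY=-(A^\top Y+C^\top Z)\,dt+Z\,dW,\quad& Y(1)=hM(1)
\end{cases}
\end{equation}
has a square integrable adapted solution on $[0,1]$.
\end{enumerate}
\end{cor}

\begin{proof}
(I) From a Turing machine one computes an index $a$ such that $\mathcal Q_a=\mathbb N$ if the machine halts and $\mathcal Q_a=\emptyset$ otherwise. Then $\omega_a=\infty$ in the first case and $\omega_a=1$ in the second. So an algorithm would solve the halting problem.

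(II) The terms of the sequence form a set $\mathcal Q_a$ with $\omega_a=\omega$. A noncomputable example is $1+\sum4^{-j}$, where the sum runs over the indices $j$ of the halting machines.

(III) Use \eqref{fixed} on $[0,1)$, with extra controls that have no effect. On $[1,2]$ use
\[
dX=(|h|^2I_n-hh^\top)u_1\,dt+u_2\,dW,\qquad u_1,u_2\in\R^n .
\]
On $[1,2]$, the process $B^\top Y+D^\top Z$ vanishes exactly when $Z=0$ and $Y\equiv h\eta$ for some $\eta\in\mathcal L^2_{\mathcal F_1}(\Omega,\R)$. By Proposition \ref{equiv}(III), the state is approximately controllable on $[0,2]$ if and only if the output $h$ of \eqref{fixed} is approximately controllable on $[0,1]$. Now use (I).

(IV) Take $A,B,C,D$ from \eqref{lift} for the field of Lemma \ref{life}, and let $h=h(a,\bar x)$. Suppose that \eqref{fbsde} has a solution. Since $AD=CD=0$ and $\la D,h\ra=1$, the process $\la D,Y\ra$ is a martingale with terminal value $M(1)$. So it equals $M$, and $\la D,Z\ra=-\la B,Y\ra$. Thus $\rho(M(1))=0$ and $\E M(1)=1$, which forces $\omega_a>1$. Conversely, if $\omega_a>1$, then with $T=1$ the processes $M(t)=\E[\eta_T|\mathcal F_t]$, $Y=y_tM$ and $Z=\kappa_ty_tM$ solve \eqref{fbsde}. Conclude as in (I).
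\end{proof}

\begin{remark}
Part (I) excludes every rank test built effectively from the coefficients, and every criterion that can be written effectively with polynomial inequalities and real quantifiers. Part (III) shows that the finite tests of \cite{Go,LW} for approximate controllability have no extension to coefficients with one jump. Both parts concern invertibility for all families of constraints. For one prescribed finite family, invertibility is the nonvanishing of $\det\Gamma$, and we make no claim about the decidability of that question.
\end{remark}

We end with two examples. The first concerns the variance constraints that motivate \cite{GHLK}.

\begin{example}
Take a system as in Theorem \ref{scalar}(III), with $\xi=0$, and put $K(T)=\infty$ for $T\ge s_1$. With the conventions $1/0=\inf\emptyset=\infty$,
\[
\inf_u\E|\la h,X(T)\ra-1|^2=e^{-K(T)},\qquad \inf\big\{\operatorname{Var}\la h,X(T)\ra:\ \E\la h,X(T)\ra=1\big\}=\frac1{e^{K(T)}-1}.
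\]
For $T\ge s_1$ both infima vanish by density. For $T<s_1$, the attainable outputs are dense in $\eta_T^\perp$, where $\E\eta_T=1$ and $\E\eta_T^2=e^{K(T)}$. This gives the first formula. An element of $\eta_T^\perp$ with mean $1$ has covariance $-1$ with $\eta_T$. So its variance is at least $1/\operatorname{Var}\eta_T$, with equality for $1-(\eta_T-1)/\operatorname{Var}\eta_T$ when $K(T)>0$. This gives the second formula.

In Example \ref{tan}, the infimum of the variance is $1/(e^{\tan T-T}-1)$ for $T<\pi/2$ and $0$ afterwards. For \eqref{fixed} and the outputs $h_a$ the same formulas hold, since the integrator does not change the closure of the attainable outputs. It is therefore undecidable whether the constraints $\E\la h,X(1)\ra=1$ and $\operatorname{Var}\la h,X(1)\ra\le\varepsilon$ are feasible for every $\varepsilon>0$.
\end{example}

\begin{example}
For a scalar equation, Lemma \ref{primitive} is not needed. Consider the first Painlev\'e equation $f''=6f^2+s$ with $f(0)=f'(0)=0$. Use \eqref{lift} with $r=1$, $\Psi=6w_0^2+s$ and the ten monomials of degree at most two in $(s,w_0,w_1)$. This gives a system with ten states, one control and integer coefficients. The minimal time of its output $h=\mu(0,0,0)$ is the first positive pole of $f$.
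\end{example}

\section{Conclusions}

For systems with constant coefficients, the invertibility assumption of \cite{GHLK} holds for all linearly independent families of constraints on an output exactly when the moment system \eqref{mom} forces its first moments to vanish. Unlike controllability of the whole state, this property depends on the horizon. Its minimal time can be the lifespan of any solution of a polynomial differential equation, and no algorithm decides it, even with one control, one Brownian motion and a scalar output.

The dimension in Theorem \ref{main} is large, and we have not tried to reduce it. It remains open to find the smallest dimension in which the problem is undecidable. It also remains to describe the minimal time explicitly when the solution of \eqref{flow} reaches $\{\la D,y\ra=0\}$ with $K(s_1)<\infty$, a case covered here only by Theorem \ref{moment}.

\end{document}
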